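# Offline Reinforcement Learning beyond the Span of the Data: What Positivity Certifies in Linear MDPs, and at What Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

*Offline reinforcement learning* in linear *Markov decision processes* (MDPs) has sample complexity independent of the number of states $S$, for policies covered by the span of the logged features. The remaining directions are usually written off. However, transition probabilities are nonnegative, so the data also constrain directions that were never logged. Three logged feature vectors can determine a linear MDP of any dimension.

We determine the cost of using this information. The target is the *certified value*, the largest value that pessimistic value iteration could justify from infinite data. Suppose every point of the feature polytope has a greatest lower bound in the logged span, in the order induced by the feature cone. Then $\widetilde O(1/\epsilon^2)$ episodes suffice for every $S$. For every other polytope and span, the sample complexity is $\widetilde\Theta(S/(\epsilon^2\log S))$. This second case includes almost every rank-deficient design of rank at least two, and its lower bound holds on instances where infinite data would certify an optimal policy. For the larger *maximin value*, the rate is $\Theta(S/\epsilon^2)$, with hard instances already in the first case.

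## 1 Introduction

*Offline reinforcement learning* (offline RL) asks for a good policy given only episodes logged by a behavior policy $\mu$. In a linear MDP (Jin et al., 2020), transition probabilities are linear in a known $d$-dimensional feature. Pessimistic regression then gives guarantees that do not involve the size of the state space (Jin et al., 2021).

Yin et al. (2022) sharpen these guarantees with *variance-aware pessimistic value iteration* (VAPVI), assuming that the feature covariance is invertible. For a singular covariance they suggest working in its range and accepting a constant suboptimality gap, as in tabular *assumption-free* RL (their Section 2.2 and Appendix G.1). Some gap is unavoidable in the worst case. The tabular analogy nevertheless leaves two issues open.

- In a tabular MDP, the logged rows of the transition matrix say nothing about the other rows. In a linear MDP all rows share the same parameters, and every row must be a probability distribution. The logged rows can therefore restrict, or even determine, rows outside their span.
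- This constraint holds separately at each next state, so it has $S$ parts. Regression avoids a dependence on $S$ by looking only at averages over next states. It is unclear whether the constraint can be used at a similar cost.

We therefore ask:

<p align="center"><b><i>Can we learn what the data certify outside their span without paying for the number of states?</i></b></p>

### 1.1 Related works

**Offline RL with linear representations.** The bounds of Jin et al. (2021), Yin et al. (2022) and Xiong et al. (2023) involve the expected elliptical norm of the comparator's features. Zanette et al. (2021) and Golowich and Moitra (2024) move the expectation inside the norm. Amortila et al. (2026) unify notions of coverage for linear policy evaluation. The error terms in this line of work vanish only when the relevant vectors lie in the logged span. Xie et al. (2021) allow uncovered comparators at the price of an off-support error.

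**Assumption-free and model-based offline RL.** Yin and Wang (2021) treat arbitrary behavior policies in tabular MDPs. Uehara and Sun (2022) optimize against a confidence set of models, paying for the entropy of the model class. Foster et al. (2022) prove lower bounds that grow with $S$ under value realizability, a weaker assumption than a linear MDP.

**Partial identification.** Nonnegativity is known to bound the components of a mixture (Horowitz and Manski, 1995; Henry et al., 2014) and to give underdetermined linear systems unique solutions (Donoho and Tanner, 2005). Ji et al. (2023) estimate partial identification bounds through dual variables. Khan et al. (2024) use smoothness to evaluate policies without overlap. To our knowledge, the dependence on $S$ of attaining sharp bounds in linear MDPs has not been studied.

**Estimation on large alphabets.** The rate $S/\log S$ comes from distribution property estimation (Valiant and Valiant, 2011; Jiao et al., 2018). We use the polynomial approximation method of that literature, in particular Hao and Orlitsky (2019), and the testing lower bound of Canonne et al. (2022).

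### 1.2 Our contribution

We show that one geometric condition, which we call the *floor property*, decides the question. With the feature geometry, the horizon and the smallest positive covariance eigenvalue held fixed, the rates are as follows.

| Target | Logged span | Episodes |
|---|---|---|
| Certified value | every span with the floor property | $\widetilde O(1/\epsilon^2)$ |
| Certified value | every span without it | $\widetilde\Theta\big(S/(\epsilon^2\log S)\big)$ |
| Maximin value | worst case, attained with the floor property | $\Theta(S/\epsilon^2)$ |

Throughout, $\widetilde O$ and $\widetilde\Theta$ hide logarithmic factors that **do not depend on $S$** or on the number of actions. The first two upper bounds are attained by one algorithm (Theorem 3.3). The lower bound in the second row holds separately for each geometry (Theorem 3.4), so no intermediate dependence on $S$ occurs. The third row is Theorem 3.5.

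## 2 Preliminaries

### 2.1 Problem settings

**Linear MDPs.** The state and action spaces are finite, with $S=|\mathcal S|\ge2$, and the horizon is $H$. The learner knows the initial distribution $d_1$, the features $\phi(s,a)\in\mathbb R^d$, and the rewards $r_h=\phi^\top\theta_h\in[0,1]$. The features satisfy $\|\phi\|\le1$ in Euclidean norm and, without loss of generality, span $\mathbb R^d$. The transitions
$$P_h(s'\mid s,a)=\phi(s,a)^\top\nu_h(s'),\qquad h<H,$$
are unknown. We impose no norm bounds on $\nu_h$ or $\theta_h$. As usual, $V_h^\pi$ is the value function of $\pi$, $v^\pi=\mathbb E_{d_1}V_1^\pi$, and $v^\star=\max_\pi v^\pi$.

**Feature geometry.** The *feature polytope* $\Phi$ is the convex hull of the features. Let $C$ be the cone generated by $\Phi$, and let $C^*=\{g:x^\top g\ge0\ \forall x\in C\}$. Write $x\preceq x'$ if $x'-x\in C$.

Let $\mathbf 1$ be the unique vector with $\mathbf 1^\top x=1$ on $\Phi$. It is the all-ones vector when the features are probability vectors. Note that $\|z\|\le\mathbf 1^\top z$ for $z\in C$. A map $\nu$ defines valid transitions exactly when
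$$\nu(s)\in C^*\ \text{ for all } s,\qquad\sum_s\nu(s)=\mathbf 1 .$$
We call such a map a *kernel*.

**Offline learning setting.** The data are $K$ independent episodes from $\mu$. Let $\Sigma_h=\mathbb E_\mu[\phi(s_h,a_h)\phi(s_h,a_h)^\top]$. Its range $U_h$ is the *logged span*.

For kernels at step $h$, write $\nu'\sim\nu$ if $\nu'(s)-\nu(s)\perp U_h$ for every $s$. By induction on $h$, a model $M'$ gives the same law of episodes as the true model $M$ exactly when $\nu_h'\sim\nu_h$ for all $h<H$. We then write $M'\sim M$.

**Certified value and maximin value.** For $x\in C$ and $V:\mathcal S\to[0,H]$, define
$$\underline P_hV(x)=\min_{\nu'\sim\nu_h}\sum_sV(s)\,x^\top\nu'(s).\tag{1}$$
As in robust dynamic programming (Iyengar, 2005), set $\underline V_H(s)=\max_ar_H(s,a)$ and
$$\underline V_h(s)=\max_a\big\{r_h(s,a)+\underline P_h\underline V_{h+1}(\phi(s,a))\big\}.$$
The *certified value* is $\underline v=\mathbb E_{d_1}\underline V_1$.

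This is the most that a valid pointwise penalty can certify. Indeed, suppose $\widehat V_h=\max_a\widehat Q_h$ and $\widehat Q_h\le r_h+P'_h\widehat V_{h+1}$ in every $M'\sim M$. Then $\widehat V_h\le\underline V_h$ by backward induction. Also, $\underline v\ge v^\pi$ for every $\pi$ whose features stay in the logged spans, since $\underline P_h=P_h$ on those features.

The *maximin value* is $v^{\rm mm}=\max_\pi\min_{M'\sim M}v^\pi_{M'}$, where $\pi$ ranges over randomized Markov policies. We have $\underline v\le v^{\rm mm}\le v^\star$.

### 2.2 Assumptions

We make no coverage assumption. Following Yin et al. (2022), let $\kappa\in(0,1]$ be the smallest *positive* eigenvalue among $\Sigma_1,\dots,\Sigma_{H-1}$. Below, $U$ is a subspace spanned by points of $\Phi$, and $\Pi$ is the orthogonal projection onto it.

**Definition 2.1 (Floor property).** A *floor* of $x$ is a vector $\lfloor x\rfloor\in U$ such that $\lfloor x\rfloor\preceq x$, and $u\preceq\lfloor x\rfloor$ for every $u\in U$ with $u\preceq x$. The pair $(\Phi,U)$ has the *floor property* if every $x\in\Phi$ has a floor.

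By scaling and translation, every vector in $U+C$ then has a floor.

**Proposition 2.2.**

1. The floor property holds if $U=\mathbb R^d$ or $\dim U=1$.
2. If $\Phi$ is the probability simplex, it holds if and only if $U$ is spanned by nonnegative vectors with pairwise disjoint supports. In particular, it holds in every tabular MDP.
3. For every $\Phi$ and every $2\le k<d$, it fails for the span of Lebesgue-almost every $k$-tuple of points of $\Phi$.

Our upper bounds involve a condition number $\rho$ of the geometry. The next lemma defines it and shows that it does not grow with $S$.

**Lemma 2.3 (Repairing a kernel).** There is a finite $\rho\ge1$, depending only on $(\Phi,U)$, with the following property. For any finite state space and any kernels $\nu,\nu'$, there is a kernel $\nu^\circ$ with $\Pi\nu^\circ=\Pi\nu$ and
$$\max_{x\in\Phi}\sum_s\big|x^\top(\nu^\circ(s)-\nu'(s))\big|\le\rho\sum_s\big\|\Pi(\nu(s)-\nu'(s))\big\|.$$

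Under full coverage, and in tabular MDPs, one can take $\nu^\circ=\nu'+\Pi(\nu-\nu')$ and $\rho=1$. From now on, $\rho$ is a constant valid for all of $U_1,\dots,U_{H-1}$.

## 3 Algorithm

Two examples show what restricting to the logged span loses.

**Example 3.1 (Variance provides coverage).** Let $u$ be a logged feature, and let $x\in\Phi$ satisfy $\alpha x\preceq u$ for some $\alpha>0$. In every $M'\sim M$, the distribution $P'_h(\cdot\mid x)$ has density at most $1/\alpha$ with respect to $P_h(\cdot\mid u)$. By Cauchy–Schwarz,
$$\underline P_hV(x)\ \ge\ P_hV(u)-\sqrt{(1/\alpha-1)\,\mathrm{Var}_{P_h(\cdot\mid u)}(V)},$$
even if $x\notin U_h$.

For instance, let $\Phi$ be the simplex in $\mathbb R^2$, let $u=(\frac12,\frac12)$ be the only logged feature, and let $V=H/2$ on all states reached from $u$. The mean of $V$ and its range $[0,H]$ allow the backup at $x=(1,0)$ to be $0$. The variance certifies that it is $H/2$.

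**Example 3.2 (Rank three can be enough).** Let $\Phi$ be the simplex in $\mathbb R^d$. Log the three features proportional to $(i^k)_{i\le d}$, for $k=0,1,2$. Suppose each $\nu_h(s)$ has at most one nonzero coordinate, say the $j$-th. The learner is not told this.

The vector $((i-j)^2)_{i\le d}$ lies in $U_h$, so any $\nu'\sim\nu_h$ satisfies $\sum_i(i-j)^2\nu'_i(s)=0$. Nonnegativity forces $\nu'(s)$ to be supported on $j$, and $\mathbf 1\in U_h$ then gives $\nu'(s)=\nu_h(s)$. Hence $\underline v=v^\star$, although $d-3$ directions were never logged. This is the neighborliness phenomenon of Donoho and Tanner (2005).

**Motivation.** Arguments of this kind are dual solutions of (1). A *certificate* for $(x,V)$ consists of $\lambda\in\mathbb R^d$ and vectors $u_s\in U_h$ such that $\lambda+u_s\preceq V(s)x$ for all $s$. Pairing these inequalities with any $\nu'\sim\nu_h$ and summing gives
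$$\underline P_hV(x)\ \ge\ \mathbf 1^\top\lambda+\sum_su_s^\top\nu_h(s).\tag{2}$$
The right side involves only logged directions, so it can be estimated.

### 3.1 Certified Pessimistic Value Iteration

Set $\tau=\epsilon/(6H)$ and $R=\rho H/\kappa$. Choose a basis of $\mathbb R^d$ from $\Phi$ with maximal absolute determinant. By Cramer's rule, every point of $\Phi$ has coordinates in $[-1,1]$ in this basis. Let $|z|$ be the largest absolute coordinate of $z$, so that $|z|\le\mathbf 1^\top z$ on $C$.

Let $\mathbb L$ be the set of vectors whose coordinates are multiples of $\tau/(dH)$. Let $z^\uparrow$ and $z^\downarrow$ round all coordinates of $z$ up and down to $\mathbb L$. Define the finite grid
$$\mathcal N=\{(x,\lambda)\in\mathbb L^2:\ x\in C,\ \mathbf 1^\top x\le2,\ |\lambda|\le6R,\ \mathbf 1^\top\lambda\ge-2R\}.$$

**Algorithm 1: Certified Pessimistic Value Iteration (CPVI).**

1. **Input:** the episodes and $\epsilon,\delta,\rho,\kappa$. Split the episodes into $H$ equal folds.
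2. From fold $H$, compute the empirical covariances $\widehat\Sigma_h$. Use their ranges as the $U_h$.
3. Set $\widehat Q_H=r_H$. At every step, $\widehat\pi_h$ is greedy for $\widehat Q_h$ and $\widehat V_h=\max_a\widehat Q_h$.
4. **For** $h=H-1,\dots,1$, with $V=\widehat V_{h+1}$:
   - For each $(x,\lambda)\in\mathcal N$, form $\mathcal U_s=\{u\in U_h:\|u\|\le\rho H,\ \lambda+u\preceq V(s)x\}$. Discard the pair if some $\mathcal U_s$ is empty.
   - If $(\Phi,U_h)$ has the floor property, replace $\mathcal U_s$ by $\{\lfloor V(s)x-\lambda\rfloor\}$.
   - From fold $h$, compute the estimate $\widehat D(x,\lambda)$, specified in Appendix B.2, of
   $$D(x,\lambda)=\mathbf 1^\top\lambda+\sum_s\max_{u\in\mathcal U_s}u^\top\nu_h(s).$$
   - Set $\widehat Q_h(s,a)=r_h(s,a)+\max_\lambda\widehat D(\phi(s,a)^\uparrow,\lambda)-3\tau$, clipped to $[0,H-h+1]$.
5. **Output:** $\widehat\pi$.

### 3.2 Main result

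**Theorem 3.3.** Let $\epsilon,\delta\in(0,1)$ and $N_0=\rho^2H^5/(\kappa^6\epsilon^2)$. With probability at least $1-\delta$, CPVI satisfies
$$V_h^{\widehat\pi}(s)\ \ge\ \widehat V_h(s)\ \ge\ \underline V_h(s)-\epsilon\qquad\text{for all }h,s,$$
using

1. $K=\widetilde O(dN_0)$ episodes, if every $(\Phi,U_h)$ has the floor property;
2. $K=\widetilde O(d^5N_0\cdot S/\log S)$ episodes, in general.

The factor $S/\log S$ is necessary whenever the floor property fails.

**Theorem 3.4 (Lower bound for every other geometry).** Suppose $(\Phi,U)$ lacks the floor property. There is $c>0$, depending only on $(\Phi,U)$, such that the following holds for all $S\ge1/c$ and $\epsilon\le c$. There is a family of linear MDPs with $S$ states, two actions, $H=2$, feature polytope $\Phi$, logged span $U$, $\kappa\ge c$, and $\underline v=v^\star$. Any algorithm that returns an $\epsilon$-optimal policy with probability at least $0.9$ on every member of the family needs
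$$K\ \ge\ \frac{c\,S}{\epsilon^2\log S}.$$

For example, Theorem 3.4 applies to the simplex in $\mathbb R^3$ with logged features $(\frac12,0,\frac12)$ and $(0,\frac12,\frac12)$.

In the hard family, all but a constant number of states have the same features, rewards and outgoing transitions. Their identities are irrelevant for control, yet they carry the evidence that certifies the unlogged action. Merging behaviorally equivalent states can therefore destroy identifiability in offline RL.

**Comparing to Yin et al. (2022) and Xiong et al. (2023).** Under full coverage, their bounds have better dependence on $H$ and $\kappa$ than ours. Outside $U_h$, however, the ridge-regularized elliptical norm does not tend to zero as $K$ grows. Their bounds therefore do not yield convergence to $v^\star$ in Example 3.2, whereas Theorem 3.3 does. Example 3.1 also shows a second use for the variance that VAPVI estimates for its weights.

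**Comparing to Yin and Wang (2021).** In a tabular MDP, $\underline v$ is at least their assumption-free benchmark, which sends unlogged pairs to an absorbing state with no reward. Theorem 3.3(1) attains the sharp benchmark in every geometry with floors. Theorem 3.4 shows that a guarantee independent of $S$ extends no further.

**Comparing to Uehara and Sun (2022).** Their general method uses positivity implicitly when it is run over all kernels, but that model class has order $dS$ parameters per step. Their $S$-independent guarantee for linear MDPs assumes a finite relative condition number, and hence coverage by the span. Our results determine when the dependence on $S$ can be removed, and give its exact order otherwise.

### 3.3 From pointwise pessimism to the maximin value

The certified value allows a different worst-case kernel for each state-action pair. The maximin value uses one kernel per step, so errors at different states can cancel. This parallels moving the expectation inside the norm in Yin et al. (2022). Outside the span, the improvement has a cost that floors do not remove.

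**Theorem 3.5.**

1. For $\epsilon,\delta\in(0,1)$, $K=O\big(\rho^2H^4(S+\log(H/\delta))/(\kappa^4\epsilon^2)\big)$ episodes suffice to find $\widehat\pi$ with $v^{\widehat\pi}\ge v^{\rm mm}-\epsilon$, with probability at least $1-\delta$.
2. For $S\ge8$, $\epsilon\le1/32$ and $\delta=0.1$, this guarantee requires $K=\Omega(S/\epsilon^2)$. The lower bound holds with simplex features, $d=4$, $H=3$, $\kappa=\Omega(1)$ and the floor property at every step. It holds even if $\widehat\pi$ may depend on the history.

## 4 Proof Overview

Lemma 2.3 implies that (2) is tight for a certificate whose size does not depend on $S$. The value of a fixed certificate is the mean of a bounded function of one transition. Checking a certificate therefore always takes $O(1/\epsilon^2)$ episodes, and any further cost comes from choosing it.

With floors, the best $u_s$ for a given $\lambda$ is $\lfloor V(s)x-\lambda\rfloor$, whatever the kernel is. Only the $d$ coordinates of $\lambda$ must be chosen from data. Without floors, the best $u_s$ depends on the unknown $\nu_h(s)$. Then $D$ is a sum of $S$ nonlinear Lipschitz terms, which we estimate by local polynomial approximation.

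For Theorem 3.4, we show that a missing floor forces a kink in the certified transition probability. Placing many states near the kink makes the value of an unlogged action an affine function of a total variation distance. Choosing the right action then solves a tolerant testing problem. For Theorem 3.5, the policy must act differently at states that differ only in how likely they are to come from an identified transition. It has to learn one bit for each of $\Omega(S)$ groups of states.

## 5 Discussion and Conclusion

Rank-deficient data can certify policies far outside their span. The floor property determines whether using this information preserves the independence from $S$ that motivates linear MDPs. It holds for tabular and fully covered models, and fails for generic designs of intermediate rank.

The results are statistical: CPVI searches a grid of size exponential in $d$. We have not optimized the powers of $d$, $H$ and $\kappa$, and $\rho$ can be large for nearly degenerate geometries. We assume known rewards, and the certificates rely on the linear model holding at the unlogged features. Efficient algorithms and robustness to misspecification remain open.

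# Appendix

## A Proofs in Section 2.2

### A.1 Some preparations

For $x\in C$ and $g\in C^*$, define
$$f_x(g)=\min\{x^\top g':g'\in C^*,\ \Pi g'=\Pi g\}=\max\{u^\top g:u\in U,\ u\preceq x\}.\tag{3}$$
The two linear programs are dual and feasible, so their values agree and are attained. The function $f_x$ is nonnegative, convex, positively homogeneous and piecewise linear. It depends on $g$ only through $\Pi g$.

**Lemma A.1.** A vector $x\in C$ has a floor if and only if $f_x$ is additive on $C^*$. In that case $f_x(g)=\lfloor x\rfloor^\top g$.

*Proof.* A floor attains the maximum in (3) for every $g\in C^*$, so $f_x$ is additive.

Conversely, suppose $f_x$ is additive, and let $u_0$ attain the maximum for $g=\mathbf 1$. For any $g\in C^*$ and small $t>0$, we have $\mathbf 1-tg\in C^*$, and
$$u_0^\top\mathbf 1=f_x(tg)+f_x(\mathbf 1-tg)\ge u_0^\top(tg)+u_0^\top(\mathbf 1-tg)=u_0^\top\mathbf 1 .$$
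Equality holds termwise, so $f_x(g)=u_0^\top g$. Every $u\in U$ with $u\preceq x$ thus satisfies $(u_0-u)^\top g\ge0$ for all $g\in C^*$. This means $u\preceq u_0$. ∎

### A.2 Proof of Proposition 2.2

**Part 1.** If $U=\mathbb R^d$, take $\lfloor x\rfloor=x$. If $U$ is spanned by $u\in\Phi$, take the largest multiple of $u$ that is $\preceq x$.

**Part 2.** If $U$ is spanned by nonnegative vectors $u^j$ with disjoint supports, then
$$\lfloor x\rfloor=\sum_j\Big(\min_{i:\,u^j_i>0}x_i/u^j_i\Big)u^j.$$

Conversely, assume the floor property and take $u,u'\in U\cap\mathbb R_+^d$. The floor of the coordinatewise maximum $u\vee u'$ dominates both vectors, so it equals $u\vee u'$. Hence $u\wedge u'=u+u'-u\vee u'$ lies in $U$.

If $u$ and $u'$ span distinct extreme rays of $U\cap\mathbb R_+^d$, then $u\wedge u'$ is a multiple of each, so it is zero. The extreme rays therefore have disjoint supports. They span $U$ because $U$ is spanned by points of $\Phi$.

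**Part 3.** Let $g_1,\dots,g_N$ generate the extreme rays of $C^*$. They are pairwise linearly independent and span $\mathbb R^d$. For $i\ne j$, the expression $(x_1^\top g_i)(x_2^\top g_j)-(x_1^\top g_j)(x_2^\top g_i)$ is a nonzero polynomial on $\Phi^2$. So for almost every tuple, the vectors $\Pi g_i$ are pairwise linearly independent. Suppose such a $U$ has the floor property.

Fix $i$, and take $x$ in the relative interior of the facet $\Phi\cap g_i^\perp$. The only elements of $C^*$ orthogonal to $x$ are the multiples of $g_i$. Let $g=\sum_jt_jg_j$, with $t_j\ge0$, satisfy $\Pi g=\Pi g_i$. By Lemma A.1,
$$0=f_x(g)=\sum_jt_jf_x(g_j).$$
If $t_j>0$, then $f_x(g_j)=0$. By (3), $\Pi g_j$ is then a multiple of $\Pi g_i$, so $j=i$. It follows that $g=g_i$.

Thus the minimum in (3) at $g_i$ has only one feasible point. For every $x'\in\Phi$ and every $i$, we get $\lfloor x'\rfloor^\top g_i=f_{x'}(g_i)=x'^\top g_i$. Hence $x'=\lfloor x'\rfloor\in U$ for all $x'\in\Phi$, contradicting $k<d$. ∎

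### A.3 Proof of Lemma 2.3

This is a Hoffman-type error bound. To make it uniform in the number of states, we use sign-compatible decompositions, as in the theory of $n$-fold programs (De Loera et al., 2008).

Let $X$ consist of the vertices of $\Phi$ and an orthonormal basis $X_U$ of $U$. The hyperplanes $x^\perp$, $x\in X$, cut $\mathbb R^d$ into finitely many closed polyhedral cones. Let $g_1,\dots,g_N$ be unit vectors that include generators of each cone. Put $w_j=\sum_{x\in X_U}|x^\top g_j|$.

The cone $T=\{t\in\mathbb R^N_+:\sum_jt_jg_j=0\}$ has a finite generating set. Let $\rho_0$ be the largest value of $\|t\|_1/w^\top t$ over the generators with $w^\top t>0$, or $0$ if there are none. All these objects depend only on $(\Phi,U)$.

For each $s$, write $\nu(s)-\nu'(s)=\sum_jt_j(s)g_j$ with $t_j(s)\ge0$, using the generators of one cone that contains this difference. Then $t=\sum_st(s)$ lies in $T$. Expand $t$ in the generators of $T$ and delete those orthogonal to $w$. The result $t^\circ\in T$ satisfies
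$$0\le t^\circ\le t,\qquad t^\circ_j=t_j\ \text{ whenever }\Pi g_j\ne0,\qquad\|t^\circ\|_1\le\rho_0\,w^\top t .$$
Define
$$\nu^\circ(s)=\nu'(s)+\sum_{j:\,t_j>0}\frac{t_j^\circ}{t_j}\,t_j(s)\,g_j .$$
Then $\sum_s\nu^\circ(s)=\mathbf 1$ and $\Pi\nu^\circ=\Pi\nu$.

For fixed $s$ and $x\in X$, the numbers $t_j(s)x^\top g_j$ have a common weak sign. So for each vertex $x$, the number $x^\top\nu^\circ(s)$ lies between $x^\top\nu'(s)$ and $x^\top\nu(s)$. Hence $\nu^\circ$ is a kernel. The same sign property for $x\in X_U$ gives
$$\sum_s\|\nu^\circ(s)-\nu'(s)\|\le\|t^\circ\|_1\le\rho_0\sum_s\sum_{x\in X_U}|x^\top(\nu(s)-\nu'(s))|\le\rho_0\sqrt d\sum_s\|\Pi(\nu(s)-\nu'(s))\|.$$
Take $\rho=\max\{1,\rho_0\sqrt d\}$. ∎

## B Proof of Theorem 3.3

Fix $h$, drop it from the notation, and fix $V:\mathcal S\to[0,H]$. Let $\Sigma^+$ be the pseudoinverse of $\Sigma$, and put
$$y(s)=\mathbb E_\mu\big[\phi(s_h,a_h)\,\mathbb I\{s_{h+1}=s\}\big]=\Sigma\nu(s).$$
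Then $\Pi\nu(s)=\Sigma^+y(s)$ and $\sum_s\|y(s)\|\le1$. For $u\in U$ we have $u=\mathbb E_\mu[\phi\,\phi^\top\Sigma^+u]$. Therefore
$$u\in U,\ \|u\|\le\rho H\quad\Longrightarrow\quad|u|\le R,\quad|\mathbf 1^\top u|\le R.\tag{4}$$

### B.1 Bounded certificates

**Lemma B.1.** For every $x\in\Phi$, equality holds in (2) for a certificate with $\|u_s\|\le\rho H$ for all $s$, $\mathbf 1^\top\lambda\ge-R$, and $|\lambda|\le5R$.

*Proof.* For a kernel $\nu'$ and vectors $u_s\in U$ with $\|u_s\|\le\rho H$, let
$$\mathcal L(\nu',u)=\sum_s(V(s)x-u_s)^\top\nu'(s)+\sum_su_s^\top\nu(s).$$
With $\nu^\circ$ from Lemma 2.3,
$$\max_u\mathcal L(\nu',u)=\sum_sV(s)x^\top\nu'(s)+\rho H\sum_s\|\Pi(\nu(s)-\nu'(s))\|\ge\sum_sV(s)x^\top\nu^\circ(s)\ge\underline PV(x).$$
Both domains are compact and convex, and $\mathcal L$ is affine in each argument. By the minimax theorem, some $u$ satisfies $\min_{\nu'}\mathcal L(\nu',u)\ge\underline PV(x)$.

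Linear programming duality gives
$$\min_{\nu'}\sum_s(V(s)x-u_s)^\top\nu'(s)=\max\{\mathbf 1^\top\lambda:\lambda\preceq V(s)x-u_s\ \forall s\}.$$
A maximizer $\lambda$ completes a certificate whose value is at least $\underline PV(x)$. By (2), the two are equal.

Finally, $\underline PV(x)\ge0$ and $|\sum_su_s^\top\Sigma^+y(s)|\le R$, so $\mathbf 1^\top\lambda\ge-R$. For any $s$, the vector $z=V(s)x-\lambda-u_s$ lies in $C$. By (4), $|z|\le\mathbf 1^\top z\le H+2R\le3R$. Hence $|\lambda|\le H+R+3R\le5R$. ∎

**Lemma B.2.** For every $x\in\Phi$, we have $|\max_\lambda D(x^\uparrow,\lambda)-\underline PV(x)|\le\tau$, where the maximum is over retained grid pairs. For every retained pair, all elements of $\mathcal U_s$ have norm at most $6R$.

*Proof.* The basis lies in $\Phi$. So $z^\downarrow\preceq z\preceq z^\uparrow$, and rounding changes $\mathbf 1^\top z$ by at most $\tau/H$.

Each $D(x^\uparrow,\lambda)$ is the value of a certificate for $(x^\uparrow,V)$. By (2) and (1), it is at most
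$$\underline PV(x^\uparrow)\le\underline PV(x)+H\,\mathbf 1^\top(x^\uparrow-x)\le\underline PV(x)+\tau .$$

Conversely, take the certificate of Lemma B.1. Then $(x^\uparrow,\lambda^\downarrow)\in\mathcal N$ and $\lambda^\downarrow+u_s\preceq V(s)x^\uparrow$, so this pair is retained. Replacing $u_s$ by the floor can only increase $u_s^\top\nu(s)$. In both cases, $D(x^\uparrow,\lambda^\downarrow)\ge\underline PV(x)-\tau$.

The norm bound needs proof only for floors. Let $(x,\lambda)$ be retained, let $z=V(s)x-\lambda$, and let $u$ belong to the original set $\mathcal U_s$. Then $u\preceq\lfloor z\rfloor\preceq z$. By (4),
$$\|\lfloor z\rfloor\|\le\|u\|+\mathbf 1^\top(z-u)\le R+(2H+2R+R)\le6R.\qquad∎$$

### B.2 Estimating the certificate values

Apply Lemma E.1 to fold $H$ with $\zeta=\tau\kappa^2/(12R)$. This takes $\widetilde O(R^2/(\kappa^4\tau^2))$ episodes. Condition on its success, so that the ranges used by CPVI are correct. Condition also on folds $h+1,\dots,H$. This fixes $V=\widehat V_{h+1}$ and leaves fold $h$ i.i.d.

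For a retained pair, let $G_s(z)=\max_{u\in\mathcal U_s}u^\top\widehat\Sigma^+z$. By Lemmas B.2 and E.1, $G_s$ is $(12R/\kappa)$-Lipschitz, and
$$\Big|D(x,\lambda)-\mathbf 1^\top\lambda-\sum_sG_s(y(s))\Big|\le6R\,\|\widehat\Sigma^+-\Sigma^+\|\le\tau .$$
We define $\widehat D$ as $\mathbf 1^\top\lambda$ plus the following estimate of $\sum_sG_s(y(s))$. Note that $\log|\mathcal N|=O(d\log(dHR/\tau))$.

**With the floor property.** Here $\mathcal U_s=\{u_s\}$, so
$$\sum_sG_s(y(s))=\mathbb E_\mu\big[u_{s_{h+1}}^\top\widehat\Sigma^+\phi(s_h,a_h)\big].$$
Use the sample mean. Its terms are bounded by $12R/\kappa$. By Hoeffding's inequality and a union bound, $\widetilde O(dR^2/(\kappa^2\tau^2))$ episodes give error at most $\tau$ for all pairs.

**In general.** Label each transition independently. It receives label $(j,\pm)$ with probability $(\pm\phi_j)_+/\sqrt d$, where $\phi_j$ is the $j$-th standard coordinate of its feature, and a null label otherwise. This is valid because $\|\phi\|_1\le\sqrt d$.

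Let $p$ be the joint law of the next state and the label. Then $y_j(s)=\sqrt d\,(p_{s,(j,+)}-p_{s,(j,-)})$. So $G_s(y(s))$ is a known function of the row $p_s\in\mathbb R^{2d+1}$, with $\ell_1$-Lipschitz constant $12R\sqrt d/\kappa$.

Apply Lemma E.3 with $m=2d+1$ and $\gamma=\tau\kappa/(12R\sqrt d)$. Take the median over $O(\log(H|\mathcal N|/\delta))$ disjoint batches. This gives error at most $\tau$ for all pairs from $\widetilde O\big(d^5R^2S/(\kappa^2\tau^2\log S)\big)$ episodes.

### B.3 Completing the proof

Multiplying the fold sizes by $H$ gives the stated values of $K$. By a union bound, with probability at least $1-\delta$, we have $|\widehat D-D|\le2\tau$ at every step and every retained pair. Lemma B.2 then gives
$$r_h+\underline P_h\widehat V_{h+1}-6\tau\ \le\ \widehat Q_h\ \le\ r_h+\underline P_h\widehat V_{h+1}.$$
Clipping preserves both inequalities, because the right side lies in $[0,H-h+1]$.

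Since $\underline P_h\le P_h$, the upper inequality yields $\widehat V_h\le V_h^{\widehat\pi}$ by backward induction. On $\Phi$, the operator $\underline P_h$ is a minimum of expectations, so it is nonexpansive in the supremum norm. Hence $\|\widehat V_h-\underline V_h\|_\infty\le6\tau(H-h)\le\epsilon$. ∎

## C Proof of Theorem 3.4

### C.1 Construction

Let $x_1,\dots,x_k\in\Phi$ be a basis of $U$, and let $x\in\Phi$ have no floor. Then $x\notin U$. Write $f=f_x$.

By Lemma A.1 and homogeneity, $f$ fails to be affine on some segment in $C^*$. Since $f$ is convex and piecewise linear, it has a breakpoint inside that segment. Choose $g_1,g_2$ on the segment, symmetric about the breakpoint and close enough to it. Then $f$ is linear on $\mathrm{cone}(g_1,g_1+g_2)$ and on $\mathrm{cone}(g_2,g_1+g_2)$, and
$$\Delta:=f(g_1)+f(g_2)-f(g_1+g_2)>0 .$$
Let $w_1,w_2,w_3\in C^*$ attain the minimum in (3) at $g_1$, $g_2$ and $g_1+g_2$, respectively.

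Choose $\theta$ such that $\{\theta^\top z:z\in\Phi\}=[0,1]$ and $\eta:=|\theta^\top(x-x_1)|>0$. Choose $x_+,x_-\in\Phi$ with $\theta^\top x_+=1$ and $\theta^\top x_-=0$. Rescale all the $g_i$ and $w_i$, and hence $\Delta$, by a common factor so that $\|w_i\|\le\eta/4$. None of these choices depends on $S$ or $\epsilon$.

**States and features.** The states are:

- a decision state, with a risky action of feature $x$ and a safe action of feature $x_1$;
- $k$ logging states, with features $x_1,\dots,x_k$;
- good states $1,\dots,n$, all with feature $x_+$;
- one bad state, with feature $x_-$;
- one unreachable state for each vertex of $\Phi$, with that vertex as its feature.

Outside the decision state, both actions have the same feature. We have $n=S-O(1)$.

**Data collection.** An episode starts at the decision state with probability $1/2$, and at a uniformly random logging state otherwise. The behavior policy plays safe. Thus $U_1=U$, and $\kappa$ depends only on $x_1,\dots,x_k$.

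**Transitions.** Let $q$ be a known distribution and $p$ an unknown distribution on $[n]$. Put $m_i=\min(p_i,q_i)$ and $t=\mathrm{TV}(p,q)=1-\sum_im_i$. For the good states, set
$$\nu(i)=(q_i-m_i)w_1+(p_i-m_i)w_2+m_iw_3 .$$
Their sum $w=t(w_1+w_2)+(1-t)w_3$ has norm at most $1/2$. Give the bad state $\mathbf 1-w\in C^*$, and give all other states $0$. This is a kernel.

**Rewards.** Set $\theta_2=\theta$, so the final reward is $1$ at the good states and $0$ at the bad state. The safe action reaches a good state with probability $x_1^\top w_3$, which does not depend on $p$. The risky action does so with probability
$$x^\top w=f(g_1+g_2)+\Delta t .$$

Let $\beta=5\epsilon/\Delta$, and assume $\epsilon$ is small enough that $\beta\le\min(c_0,1/3)$, with $c_0$ from Lemma E.2. At $t=2\beta$, both probabilities above lie in $[0,\eta/2]$. Taking $\theta_1=\alpha\theta$ or $\theta_1=\alpha(\mathbf 1-\theta)$ with $\alpha\in[0,1]$, we can give $\theta_1^\top(x-x_1)$ any value in $[-\eta,\eta]$. We can therefore choose $\theta_1$, independently of $p$, so that
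$$Q_1^\star(\text{risky})-Q_1^\star(\text{safe})=\Delta(t-2\beta).\tag{5}$$

### C.2 The optimal value is certified

By construction, $\Pi\nu(i)=\Pi(q_ig_1+p_ig_2)$. One of $q_i-m_i$ and $p_i-m_i$ is zero. Linearity of $f$ on the two cones therefore gives $x^\top\nu(i)=f(\nu(i))$.

By (3), every $\nu'\sim\nu$ satisfies $x^\top\nu'(i)\ge x^\top\nu(i)$ at each good state. Values are nonnegative, so the true kernel attains the minimum in (1) for the risky action. All other features at the initial states lie in $U$. Hence $\underline v=v^\star$.

### C.3 Reduction to testing

From a logged feature $u$, the next state is a sample from $q$ with probability $u^\top g_1$, a sample from $p$ with probability $u^\top g_2$, and the bad state otherwise. So $K$ episodes can be simulated from $K$ samples of $p$.

Suppose $t\le\beta$ or $t\ge3\beta$. By (5), a policy that gives the worse action probability at least $1/2$ loses at least $\Delta\beta/4>\epsilon$. An $\epsilon$-optimal policy therefore reveals which case holds. Taking $q$ from Lemma E.2 gives $K\ge c_0n/(\beta^2\log n)$, as required. ∎

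## D Proof of Theorem 3.5

### D.1 Upper bound

Let $\widehat\Sigma_h$ and $\widehat y_h(s)$ be the empirical versions of $\Sigma_h$ and $y_h(s)$, computed from all episodes. Then
$$\mathbb E\sum_s\|\widehat y_h(s)-y_h(s)\|\le\sum_s\sqrt{\mathbb P(s_{h+1}=s)/K}\le\sqrt{S/K}.$$
Changing one episode changes this sum of errors by at most $2/K$.

Set $\zeta=\epsilon\kappa^2/(16\rho H^2)$. By McDiarmid's inequality and the choice of $K$, with probability at least $1-\delta$ the sum is at most $\zeta$ for all $h$, and the conclusions of Lemma E.1 hold. On this event the spans $U_h$ are known, and
$$\sum_s\|\widehat\Sigma_h^+\widehat y_h(s)-\Pi_h\nu_h(s)\|\le4\zeta/\kappa^2 .$$
Let $\widetilde\nu_h$ be the kernel that minimizes the left side in place of $\nu_h$. Then $\sum_s\|\Pi_h(\widetilde\nu_h(s)-\nu_h(s))\|\le8\zeta/\kappa^2$.

By Lemma 2.3, each kernel equivalent to $\widetilde\nu_h$ has transition rows within $\ell_1$ distance $8\rho\zeta/\kappa^2$ of those of some kernel equivalent to $\nu_h$, and conversely. By the simulation lemma, the worst-case values of any policy over the two sets of models differ by at most $8\rho\zeta H^2/\kappa^2=\epsilon/2$.

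Output a maximin policy for the set determined by $\widetilde\nu$. Its true value is at least $v^{\rm mm}-\epsilon$. ∎

### D.2 Lower bound

**Construction.** Let $e_1,\dots,e_4$ be the standard basis and $\bar e=(e_1+e_2)/2$. Put $\beta=16\epsilon\le1/2$, and let $n$ be the integer part of $(S-4)/4$. The states and their available features are listed below. Any remaining states are unreachable copies of "lose".

| State | Features |
|---|---|
| start | $x^\circ=\frac12(e_1+e_3)$, and the logged features $\frac15\bar e+\frac45e_4$, $\ \frac15e_3+\frac45e_4$, $\ e_4$ |
| $(i,c,z)\in[n]\times\{1,2\}\times\{\pm1\}$ | gamble: $e_c$; safe: $e_3$ |
| average | $\bar e$ |
| win | $e_1$ |
| lose | $e_4$ |

The rewards are given by $\theta_1=\theta_2=0$ and $\theta_3=e_1$. The unknown parameters are $\omega\in\{\pm1\}^n$ and $c^\star\in\{1,2\}$.

At step 1, the transitions are:

- $e_3$ leads to $(i,c,z)$ with $i$ and $c$ uniform and $\mathbb P(z\mid i)=(1+\beta z\omega_i)/2$.
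- $e_1$ and $e_2$ lead to $(i,c,z)$ with $i$ uniform and $\mathbb P(z\mid i)=(1-\beta z\omega_i)/2$. Here $c=c^\star$ for $e_1$, and $c=3-c^\star$ for $e_2$.
- $e_4$ leads to "average" with probability $1/4$, and to "lose" otherwise.

At step 2, the features $e_{c^\star}$ and $e_4$ lead to "lose", and $e_{3-c^\star}$ leads to "win". The feature $e_3$ wins with probability $1/4$ and loses otherwise.

The behavior policy chooses uniformly among the three logged starting actions and never gambles. So $U_1=U_2=\mathrm{span}\{\bar e,e_3,e_4\}$, which has the floor property by Proposition 2.2. Also, $\kappa$ is a universal constant, and the law of the data does not depend on $c^\star$.

**The maximin value.** Consider the Markov policy that plays $x^\circ$ and then gambles exactly when $z=\omega_i$. Fix any $M'\sim M$. In $M'$ the safe action wins with probability $1/4$, and the winning probabilities of the two gambles sum to one.

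The component $e_3$ of $x^\circ$ is identified. On it, the policy gambles with probability $(1+\beta)/2$ and gains $1/4$ on average over playing safe.

The component $e_1$ satisfies $P_1'(\cdot\mid e_1)\le2P_1(\cdot\mid\bar e)$. It therefore gives mass at most $(1-\beta)/2$ to the gambling states with any fixed $c$. At most one of the two gambles is worse than playing safe, and it is worse by at most $1/4$. Hence
$$v^{\rm mm}\ge\frac14+\frac12\cdot\frac{1+\beta}8-\frac12\cdot\frac{1-\beta}8=\frac14+\frac\beta8 .$$

**The learner's value.** Take any policy. Let $\alpha$ be its probability of playing $x^\circ$, and let $g(i,c,z)$ be its probability of gambling after $x^\circ$. Average its value over the two choices of $c^\star$.

A logged starting action has average value at most $\frac15\cdot\frac12+\frac45\cdot\frac18<\frac14$. After $x^\circ$, gambling at $(i,c,z)$ instead of playing safe changes the average value by
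$$\frac1{4n}\Big(\frac{1+\beta z\omega_i}2-\frac{1-\beta z\omega_i}2\Big)\cdot\frac14=\frac{\beta z\omega_i}{16n}.$$
So the average value is at most $\frac14+\frac\beta8Z$, where
$$Z=\frac1n\sum_i\omega_iY_i,\qquad Y_i=\frac\alpha2\sum_{c,z}z\,g(i,c,z)\in[-1,1].$$

The law of the data does not depend on $c^\star$. So for each $\omega$, the output succeeds for both values of $c^\star$ with probability at least $0.8$. On that event, $Z\ge1-8\epsilon/\beta=1/2$. Since $Z\ge-1$ always, $\mathbb EZ\ge0.2$.

**Testing error.** An episode reaches index $i$ with probability at most $1/n$. Flipping $\omega_i$ therefore changes the law of the data by a KL divergence of at most
$$\frac Kn\,\beta\log\frac{1+\beta}{1-\beta}\le\frac{3K\beta^2}n .$$
For uniformly random $\omega$, Pinsker's inequality gives $\mathbb E[\omega_iY_i]\le\sqrt{3K\beta^2/(2n)}$. Combining this with $\mathbb EZ\ge0.2$ gives $K\ge n/(40\beta^2)=\Omega(S/\epsilon^2)$. ∎

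## E Auxiliary Lemmas

**Lemma E.1.** Let $\zeta\le\kappa/2$. With $O(\zeta^{-2}\log(H/\delta))$ episodes, the following hold for all $h<H$ with probability at least $1-\delta$:
$$\mathrm{range}(\widehat\Sigma_h)=U_h,\qquad\|\widehat\Sigma_h^+\|\le2/\kappa,\qquad\|\widehat\Sigma_h^+-\Sigma_h^+\|\le2\zeta/\kappa^2.$$

*Proof.* With $n$ episodes, $\|\widehat\Sigma_h-\Sigma_h\|_F$ has mean at most $n^{-1/2}$, and changing one episode changes it by at most $2/n$. By McDiarmid's inequality it is at most $\zeta$ for all $h$.

The observed features lie in $U_h$, and on $U_h$ all eigenvalues of $\widehat\Sigma_h$ are at least $\kappa/2$. This proves the first two claims. The third follows from $\widehat\Sigma_h^+-\Sigma_h^+=\widehat\Sigma_h^+(\Sigma_h-\widehat\Sigma_h)\Sigma_h^+$. ∎

**Lemma E.2 (Canonne et al., 2022, Theorem 1.1 and Corollary 3.2, with $\varepsilon_2=3\varepsilon_1$).** There is a universal $c_0>0$ such that, for all $n\ge1/c_0$ and $0<\beta\le c_0$, some distribution $q$ on $[n]$ has the following property. Distinguishing $\mathrm{TV}(p,q)\le\beta$ from $\mathrm{TV}(p,q)\ge3\beta$ with probability at least $4/5$ requires at least $c_0n/(\beta^2\log n)$ samples from $p$.

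The next lemma is a multivariate version of the Lipschitz property estimator of Hao and Orlitsky (2019). Its proof follows the local approximation method used there and by Jiao et al. (2018).

**Lemma E.3.** Let $p$ be an unknown distribution on $[S]\times[m]$, with rows $p_s\in\mathbb R^m$. Let $F_1,\dots,F_S:\mathbb R^m\to\mathbb R$ be known and $1$-Lipschitz in $\ell_1$. For $\gamma\in(0,1]$, $O(m^3S/(\gamma^2\log S))$ samples suffice to estimate $\sum_sF_s(p_s)$ within $\gamma$ with probability at least $2/3$.

*Proof.* Let $\ell=\log S$ and $n=\lceil Am^3S/(\gamma^2\ell)\rceil$, where $A$ is a large universal constant.

If $\ell<16m$, plug in the empirical distribution of $n$ samples. The mean error is at most $\sqrt{mS/n}\le4\gamma/\sqrt A$, and Markov's inequality finishes the proof.

Otherwise, let $L$ be the integer part of $\ell/(16m)$, so that $L\ge\ell/(32m)$. Put
$$\beta=\sqrt{3\ell/n},\qquad\alpha=\beta\sqrt{mS}/L\le56\gamma/\sqrt A .$$
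Draw two independent samples, each of size $\mathrm{Poi}(n)$. Their total size is at most $40n$ with probability at least $0.95$. Their counts $N'_{sj},N_{sj}$ are independent $\mathrm{Poi}(np_{sj})$ variables.

**Step 1: localization.** For each entry $(s,j)$, dropping the indices, define an interval $[a,b]$ of width $w$ by
$$\sqrt a=\big(\sqrt{N'/n}-\beta\big)_+,\qquad\sqrt b=\sqrt{N'/n}+\beta .$$
The Poisson Chernoff bound gives $\mathbb P(|\sqrt{N'}-\sqrt{np}|>t)\le2e^{-t^2}$. So all entries lie in their intervals except with probability $2m/S^2<0.01$. Condition on such a first sample. Since $\beta\le\sqrt b-\sqrt a\le2\beta$,
$$w\ge\beta\sqrt p,\qquad p-a\le\min(p,4\beta\sqrt p),\qquad b-p\le4\beta\sqrt p+4\beta^2 .$$
Consequently,
$$Lp/n\le w^2,\qquad(p-a)(b-p)\le20\beta^2p,\qquad w\le8\beta\sqrt p+4\beta^2.\tag{6}$$

**Step 2: approximation.** Fix $s$. After subtracting a known constant, $|F_s|\le W_s:=\sum_jw_j$ on the box $\prod_j[a_j,b_j]$. Parametrize the box by $z_j(\vartheta)=a_j+w_j(1-\cos\vartheta_j)/2$.

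The Jackson kernel is an even probability density on $[-\pi,\pi]$ that is a trigonometric polynomial of degree at most $L$ and has second moment $O(L^{-2})$ (DeVore and Lorentz, 1993, Chapter 7). Let $\xi\in\mathbb R^m$ have independent coordinates with this density. Define $q_s(z(\vartheta))=\mathbb EF_s(z(\vartheta+\xi))$.

This is a cosine polynomial in each $\vartheta_j$. With $T_k$ denoting the Chebyshev polynomials,
$$q_s(z)=\sum_{k\in\{0,\dots,L\}^m}c_k\prod_jT_{k_j}\Big(1-2\,\frac{z_j-a_j}{w_j}\Big),\qquad|c_k|\le2^mW_s .$$
Taylor's theorem gives
$$|z_j(\vartheta+\xi)-z_j(\vartheta)|\le\sqrt{(z_j-a_j)(b_j-z_j)}\,|\xi_j|+w_j\xi_j^2/4 .$$
By (6) and Cauchy–Schwarz,
$$\sum_s|q_s(p_s)-F_s(p_s)|=O\Big(\sum_{s,j}\Big(\frac{\beta\sqrt{p_{sj}}}L+\frac{\beta^2}{L^2}\Big)\Big)=O(\alpha+\alpha^2).$$

**Step 3: unbiased estimation.** For each entry, define $Y_i$ by $\sum_iY_it^i/i!=\mathcal G(t):=e^{-at}(1+t/n)^N$. The Poisson generating function gives
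$$\mathbb E\,\mathcal G(t)=e^{(p-a)t},\qquad\mathbb E\,\mathcal G(t)\mathcal G(t')=e^{(p-a)(t+t')+ptt'/n}.$$
Thus $\mathbb EY_i=(p-a)^i$. For $i\le L$, by (6),
$$\mathbb EY_i^2=\sum_k\binom ik^2k!\,\Big(\frac pn\Big)^k(p-a)^{2(i-k)}\le\Big((p-a)^2+\frac{ip}n\Big)^i\le(2w^2)^i .$$
In particular, $Y_i/w^i$ has $L^2$ norm at most $2^i$.

Replace each power $(z_j-a_j)^i$ in $q_s$ by the corresponding $Y_i$. By independence across $j$, this gives an unbiased estimate $\widehat q_s$ of $q_s(p_s)$.

Write $T_k(1-2x)=\sum_it_ix^i$. The coefficients alternate in sign, so $\sum_i|t_i|2^i=T_k(5)\le10^k$. Therefore
$$(\mathbb E\widehat q_s^{\,2})^{1/2}\le(L+1)^m\,2^mW_s\,10^{mL}\le40^{mL}W_s\le S^{1/4}W_s .$$
The $\widehat q_s$ are independent. By (6) and $L\le\log S$,
$$\mathrm{Var}\Big(\sum_s\widehat q_s\Big)\le\sqrt S\,m\sum_{s,j}w_{sj}^2=O\Big(\frac{\alpha^2L^2+\alpha^4L^4}{\sqrt S}\Big)=O(\alpha^2+\alpha^4).$$
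For $A$ large enough, Step 2 and Chebyshev's inequality give error at most $\gamma$ with conditional probability at least $0.9$. The three failure probabilities sum to less than $1/3$. ∎
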